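\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\fro}[1]{\|#1\|_{F}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title{Hessian-Free Stochastic Approximation in High Dimension:\\
Optimality of Linear Methods and the Exact Minimax Regret}
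\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic optimization with one noisy gradient per sample and no
Hessian access. On a quadratic with Hessian $H\in\R^{d\times d}$ and standard
Gaussian gradient noise, the optimal regret for known $H$ is asymptotic to
$\frac12\tr(H^{-1})\log n$. In fixed dimension this value can also be reached
by estimating $H$ along the way. We determine what replaces it in high
dimension. If the spectrum of $H$ converges to a regular law $\nu$ and
$\log n=o(d)$, the minimax regret over all methods is
$(1+o(1))\,\cC(\nu)\frac d2\log n$, where $\cC(\nu)$ is the value of a
dimension-free extremal problem for triangular matrices. Methods that combine
past gradients with predetermined scalar coefficients come arbitrarily close to
this constant. No preconditioner learned from the trajectory, and no other
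nonlinear rule, improves on them, even though $n$ may exceed every power of $d$.
The constant is strictly larger than the Cram\'er--Rao value unless $\nu$ is a
point mass. For the semicircle law on $[\mu,L]$ it equals $1/\sqrt{\mu L}$, and
a schedule-free SGD recursion attains it. The proof derives a resolvent identity
for the noise response of an arbitrary measurable algorithm.
\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic gradient descent (SGD) with Polyak--Ruppert averaging estimates the
minimizer $x^*$ of a risk $F$ with the efficient covariance $H^{-1}SH^{-1}$,
where $H$ is the Hessian and $S$ the noise covariance at $x^*$
\citep{ruppert,polyak}. It does so without forming $H$. The efficient average,
however, is not a point at which the algorithm operates. When the iterates
$x_t$ are themselves put to use, the relevant cost is the regret
\begin{equation}\label{eq:regret}
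R_n=\sum_{t=1}^n\bigl(F(x_t)-F(x^*)\bigr).
\end{equation}
The Cram\'er--Rao benchmark for this cost is $\frac12\tr(H^{-1}S)\log n$. It is
achieved by the matrix step size $H^{-1}/t$ and, in fixed dimension, by adaptive
procedures that estimate $H$ \citep{lairobbins,wei}.

\citet{nihuo} examined how much a trajectory reveals about $H$. For quadratics
with $S=I$, their calculation gives the Kullback--Leibler divergence between two
Hessians as $\frac12\sum_t\E\|(H-H')(x_t-x^*)\|^2$, and their
\emph{trajectory regression} of gradients on iterates extracts this
information. Information about curvature is therefore proportional to regret.
A method with regret of order $d\log n$ has little of it to spread over $d^2$
unknown entries.

This does not tell us what a Hessian-free method can achieve. Averaging and
momentum act like $H^{-1}$ without learning it. Moreover, when $n\gg d$ the
queries can span the whole space many times, so the subspace arguments of
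oracle complexity do not apply. Can any use of the trajectory, with unlimited
memory and computation, do better than scalar recombination of the gradients?

\paragraph{Contributions.}
To first order it cannot, until $n$ is exponential in $d$. Let $\nu$ be a
probability measure on $[\mu,L]\subset(0,\infty)$. Define
\begin{equation}\label{eq:C}
\begin{aligned}
\cJ_\nu(A)&=\inf_{K,a}\int\Bigl(\fro{(I+\lambda K)^{-1}-I}^2
+\|(I+\lambda K)^{-1}a\|^2\Bigr)\frac{\nu(d\lambda)}{\lambda},\\
\cC(\nu)&=\sup_{A>0}\frac{\cJ_\nu(A)}{\log(1+A)}.
\end{aligned}
\end{equation}
The infimum is over real strictly lower triangular matrices $K$ of any size and
vectors $a$ with $\|a\|^2=A$. Our results are the following.
\begin{enumerate}[(1)]
\item \textbf{Exact minimax regret.} When $\log n=o(d)$, every method has
worst-case regret at least $(\cC(\nu)-o(1))\frac d2\log n$ over the Hessians
with limiting spectrum $\nu$ (Theorem~\ref{thm:lower}). For regular spectra,
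linear methods with scalar coefficients and $O(d)$ memory match this bound
(Theorem~\ref{thm:main}).
\item \textbf{Unknown spectrum.} We characterize all guarantees of the form
$\frac12\tr\phi(H)\log n$ that can hold uniformly over
$\mu I\preceq H\preceq LI$. Linear methods deliver every one of them
(Theorem~\ref{thm:unknown}).
\item \textbf{The value of the constant.} It exceeds the Cram\'er--Rao constant
$\int\lambda^{-1}d\nu$ for every $\nu$ that is not a point mass
(Theorem~\ref{thm:gap}). For the semicircle law it is exactly $1/\sqrt{\mu L}$
(Theorem~\ref{thm:sc}).
\item \textbf{The range of horizons.} When $\log n/d\to\infty$, trajectory
regression run in closed loop reaches the Cram\'er--Rao constant
(Proposition~\ref{prop:reg}). The change therefore occurs at $\log n\asymp d$.
\end{enumerate}

\paragraph{Comparison of constants.}
Table~\ref{tab} places these results next to the classical ones.

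\begin{table}[ht]
\centering\footnotesize
\caption{Coefficient of $\frac d2\log n$ in the regret, for $S=I$.}\label{tab}
\smallskip
\begin{tabular}{@{}lcccl@{}}
\toprule
\textbf{Method}&\textbf{Constant}&\textbf{Hessian?}&\textbf{Regime}&\textbf{Reference}\\
\midrule
Step size $H^{-1}/t$&$\int\lambda^{-1}d\nu$&Yes&any $d$&Classical\\
Adaptive stochastic approximation&$\int\lambda^{-1}d\nu$&No&fixed $d$&\citet{wei}\\
Closed-loop trajectory regression&$\int\lambda^{-1}d\nu$&No&$\log n\gg d$&Prop.~\ref{prop:reg}\\
Batched linear methods&$\cC(\nu)+\varepsilon$&No&any $d$&Thm.~\ref{thm:main}\\
Lower bound for all methods&$\cC(\nu)$&No&$\log n\ll d$&Thm.~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Paper outline.}
Section~\ref{sec:setting} states the model, and Section~\ref{sec:linear}
constructs the linear methods. Section~\ref{sec:window} analyzes an arbitrary
method on one time window. Section~\ref{sec:minimax} proves the minimax
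theorems, and Section~\ref{sec:constant} evaluates the constant.
Sections~\ref{sec:related}--\ref{sec:conclusion} cover related work, scope and
open problems.

\section{Setting and Assumptions}\label{sec:setting}

\subsection{Hessian-Free Methods}

Let $F(x)=\frac12(x-x^*)^\top H(x-x^*)$. At time $t\ge1$ a method chooses
$x_t\in\R^d$ and observes
\begin{equation}\label{eq:model}
g_t=He_t+\xi_t,\qquad e_t=x_t-x^*,\qquad
\xi_t\overset{\mathrm{iid}}{\sim}\mathcal N(0,I_d).
\end{equation}
This is the Gaussian quadratic model of \citet{nihuo}, with unknown minimizer
and with the SGD update replaced by an arbitrary rule. A \emph{method} takes
$x_t$ to be any measurable function of $g_1,\dots,g_{t-1}$ and an independent
random seed. Its regret is $R_n=\frac12\sum_{t\le n}e_t^\top He_t$.

Write $H=O\Lambda O^\top$, with $O$ orthogonal and
$\Lambda=\diag(\lambda_1,\dots,\lambda_d)$. Put
$\nu_d=d^{-1}\sum_i\delta_{\lambda_i}$ and $\nu(f)=\int f\,d\nu$. We write
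$\fro{\cdot}$ for the Frobenius or Hilbert--Schmidt norm and $[P,Q]=PQ-QP$.
Constants $C$ do not depend on $d$ or $n$.

\subsection{Assumptions}

Limits are taken along a sequence of problems with $d\to\infty$.
\begin{enumerate}[({A}1)]
\item\label{A1}\textbf{Curvature and initial error.} We have
$\mu I\preceq H\preceq LI$ for fixed $0<\mu\le L$, and $\|Hx^*\|^2\le2d$. We set
$\kappa=L/\mu$.
\item\label{A2}\textbf{Subexponential horizon.} We have $n\to\infty$ and
$\log n=o(d)$.
\item\label{A3}\textbf{Limiting spectrum.} The measures $\nu_d$ converge weakly
to $\nu$.
\item\label{A4}\textbf{Regularity.} We have
$\max_i\operatorname{dist}(\lambda_i,\supp\nu)\to0$. For each $\varepsilon>0$
there is $C_\varepsilon$ such that
$\max_{\supp\nu}p^2\le C_\varepsilon e^{\varepsilon\deg p}\,\nu(p^2)$ for all
real polynomials $p$.
\end{enumerate}
The inequality in \ref{A4} is the Bernstein--Markov property. It holds for
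finitely supported $\nu$. By Markov's inequality for polynomials, it also holds
when the support is a finite union of intervals and the density is bounded below
by a multiple of a power of the distance to their endpoints. This includes the
semicircle and Marchenko--Pastur laws. Only Theorem~\ref{thm:main} uses \ref{A4}.

\subsection{Goal}

We seek the first-order asymptotics, with the constant, of
\[
\mathcal R_n(\Lambda)=\inf_{\text{methods}}\ \sup_{O,\ \|Hx^*\|^2\le2d}\E R_n .
\]
The method may depend on $n$, $d$ and $\Lambda$. Only the eigenvectors and the
minimizer are hidden from it.

\section{Batched Linear Methods}\label{sec:linear}

\paragraph{Schemes.}
A \emph{scheme} of length $A$ is a pair $(K,a)$, where $K\in\R^{N\times N}$ is
strictly lower triangular and $a\in\R^N$ has nonzero entries with $\|a\|^2=A$.
Its \emph{profile} is the polynomial
\begin{equation}\label{eq:profile}
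q(\lambda)=\fro{G_\lambda-I}^2+\|G_\lambda a\|^2,\qquad
G_\lambda=(I+\lambda K)^{-1}.
\end{equation}
The profile is continuous in $a$, so $\cJ_\nu(A)$ is the infimum of
$\nu(q/\lambda)$ over schemes of length $A$.

\paragraph{The method.}
Fix a probability distribution on finitely many schemes of a common length
$A\ge1$, and a growth factor $\omega>1$. Epoch $k=0,1,\dots$ has scale
$\tau=\omega^k$ and a center $\bar x$, initially $0$. At the start of the epoch,
draw a scheme independently of the past. For $j=1,\dots,N$, query the point
\begin{equation}\label{eq:linear}
z_j=\bar x-\frac1{a_j}\sum_{i<j}K_{ji}\,a_i\bar g_i
\end{equation}
exactly $\lceil\tau a_j^2\rceil$ times, and let $\bar g_j$ be the mean response.
The next center is $A^{-1}\sum_ja_j^2z_j$. All coefficients are scalars chosen
without looking at the data, and the number of stored vectors is independent of
$d$ and $n$.

\begin{lemma}[Regret of a linear method]\label{lem:linear}
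Assume \ref{A1} and let $q$ be the mean profile. If $q(\lambda_i)\le A/(2\omega)$
for all $i$, then
\[
\E R_n\le\frac{\log n}{2\log\omega}\tr\bigl(H^{-1}q(H)\bigr)+Cd .
\]
\end{lemma}

\begin{proof}
Fix a unit eigenvector of $H$ with eigenvalue $\lambda$, and take components
along it. In epoch $k$, let $r_0$ and $r_j$ be the components of
$\nabla F(\bar x)$ and $\nabla F(z_j)$, and put $v_k=\tau\E r_0^2$. Write
$a_j\bar g_j=a_jr_j+\epsilon_j$. The $\epsilon_j$ are martingale differences
with variance at most $1/\tau$. By \eqref{eq:linear},
$(a_j\bar g_j)_j=G_\lambda(ar_0+\epsilon)$. Hence
$(a_jr_j)_j=G_\lambda ar_0+(G_\lambda-I)\epsilon$, and
\[
\tau\,\E\sum_ja_j^2r_j^2\le\max(v_k,1)\,q(\lambda).
\]
Jensen's inequality gives
$v_{k+1}\le\omega\max(v_k,1)q(\lambda)/A\le\max(v_k,1)/2$. Therefore
$\max(v_k,1)\le1+2^{-k}v_0$. The expected regret of epoch $k$ in this direction
is at most
\[
(1+C\omega^{-k})(1+2^{-k}v_0)\,q(\lambda)/(2\lambda).
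\]
The first $n$ queries lie in the epochs $k\le\lceil\log n/\log\omega\rceil$. Sum
over these epochs and over an eigenbasis, noting that the values of $v_0$ add up
to $\|Hx^*\|^2\le2d$.
\end{proof}

\section{Analysis of an Arbitrary Method}\label{sec:window}

We show that on a window of times $[t_0,(1+A)t_0)$ every method pays at least as
much as some scheme. The idea is to measure, in each part of the spectrum, the
correlation $T_\lambda$ between the queries and the noise. Not knowing the
eigenvectors forces
$T_\lambda-T_{\lambda'}=(\lambda-\lambda')T_\lambda T_{\lambda'}$, and the causal
solutions of this equation are the responses of linear methods. Throughout this
section the eigenvalues lie in $[\mu,L]$ and \ref{A3} holds.

\subsection{The Prior and the Window}

Let $O$ be Haar distributed. Let $\xi_0\sim\mathcal N(0,I_d)$ be independent of
it, and set $x^*=H^{-1}\xi_0$. With $x_0=g_0=0$, equation \eqref{eq:model} also
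holds at $t=0$. Given the seed, the joint density of
$(O,x^*,g_1,\dots,g_{t_1-1})$ with respect to Haar and Lebesgue measure is
proportional to
\begin{equation}\label{eq:density}
\exp\Bigl(-\frac12\sum_{0\le t<t_1}\|g_t-H(x_t-x^*)\|^2\Bigr).
\end{equation}
Here each $x_t$ is a function of the seed and the gradients alone.

Fix $A>0$ and deterministic windows $W=\{t_0,\dots,t_1-1\}$ with $t_0\ge1$ and
$t_1/t_0\to1+A$. Define
\begin{gather*}
X=d^{-1/2}[e_t]_{t\in W}\in\R^{d\times W},\qquad
a=t_0^{-1/2}\one\in\R^W,\qquad
Y=\begin{pmatrix}X\\a^\top\end{pmatrix}=[y_t]_{t\in W},\\
Z=d^{-1/2}\sum_{t\in W}\xi_ty_t^\top=[Z_1,\ \zeta],\qquad
\eta=(dt_0)^{-1/2}\sum_{0\le t<t_0}\xi_t .
\end{gather*}
Thus $Z_1=d^{-1}\sum_{t\in W}\xi_te_t^\top$,
$\zeta=(dt_0)^{-1/2}\sum_{t\in W}\xi_t$ and $\|a\|^2\to A$. Put
\[
\Sigma=Z_1+Z_1^\top,\qquad
\Sigma_0=\frac1d\sum_{0\le t<t_0}(\xi_te_t^\top+e_t\xi_t^\top).
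\]
For a constant $B$ and a sequence $\varepsilon_d\to0$, let
\[
\cE=\Bigl\{\sum_{t\in W}\|e_t\|^2\le Bd,\quad
\sum_{1\le t<t_0}\|e_t\|^2\le\varepsilon_dd^2\Bigr\}.
\]
We write $P\approx Q$ if $\one_{\cE}\fro{P-Q}\to0$ in probability.

\subsection{Martingale Estimates}

\begin{lemma}[Noise and causality]\label{lem:mart}
For every polynomial $f$:
\begin{enumerate}[(i)]
\item $\E\one_\cE\fro Z^4\le C$ and $\E\one_\cE\fro{[H,\Sigma_0]f(H)Z}^2\to0$;
\item $Z^\top f(H)Z\approx\nu(f)YY^\top$, $\ \eta^\top f(H)Z\approx0$ and
$\eta^\top f(H)\eta\approx\nu(f)$;
\item $\tr\bigl[(f(H)Z_1)^k\bigr]\approx0$ for every $k\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal F_t$ be generated by the seed, $O$ and $\xi_0,\dots,\xi_{t-1}$. For
$t\ge1$, $e_t$ is $\mathcal F_t$-measurable and $\xi_t$ is independent of
$\mathcal F_t$. In each of the two sums defining $\cE$, replace $e_t$ by $0$ from
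the first index at which the running sum exceeds its bound. This preserves
measurability and changes nothing on $\cE$. We may therefore assume that both
bounds always hold. In particular $\sum_{t\in W}\|y_t\|^2\le C$.

\emph{Step 1: Moments.} Let $Z(t)$ be the part of the sum $Z$ with indices below
$t$. Burkholder's inequality in Hilbert space and Cauchy--Schwarz give
\[
\E\max_t\fro{Z(t)}^4
\le C\,\E\Bigl(\sum_t\|y_t\|^2\frac{\|\xi_t\|^2}d\Bigr)^2
\le C\,\E\sum_t\|y_t\|^2\frac{\|\xi_t\|^4}{d^2}\le C.
\]
For an $\mathcal F_{t_0}$-measurable matrix $D$, orthogonality of the increments
gives
\begin{equation}\label{eq:fresh}
\E\fro{DZ}^2\le C\,\E\fro D^2/d .
\end{equation}
The terms of $\Sigma_0$ with $t\ge1$ are martingale differences, and the term
$t=0$ has bounded second moment. Hence
$\E\fro{\Sigma_0}^2\le C(1+\varepsilon_dd)$. Taking $D=[H,\Sigma_0]f(H)$
completes (i).

\emph{Step 2: Gram matrices.} The matrix $Z^\top f(H)Z-\nu_d(f)YY^\top$ is the sum
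of the martingale differences
\[
d^{-1/2}\bigl(Z(t)^\top f(H)\xi_ty_t^\top+y_t\xi_t^\top f(H)Z(t)\bigr)
+\bigl(d^{-1}\xi_t^\top f(H)\xi_t-\nu_d(f)\bigr)y_ty_t^\top .
\]
Their conditional second moments are at most
$Cd^{-1}\|y_t\|^2(\fro{Z(t)}^2+\|y_t\|^2)$. The sum therefore has second moment
$O(1/d)$. The other claims in (ii) follow from \eqref{eq:fresh} with
$D=\eta^\top f(H)$, and from the fact that $\eta\sim\mathcal N(0,I/d)$ is
independent of $O$.

\emph{Step 3: Traces.} Let $Q_t=d^{-1}f(H)\sum_{s\in W,\,s<t}\xi_se_s^\top$ and
$m_{t,j}=d^{-1}e_t^\top Q_t^jf(H)\xi_t$. The increment of $Q_t$ has rank at most
one. So $\tr Q_{t+1}^k-\tr Q_t^k$ equals $km_{t,k-1}$ plus a bounded number of
products of between two and $k$ of the variables $m_{t,j}$, $j<k$. Stop when
$\fro{Q_t}$ first exceeds a level $M$. Before then the $m_{t,j}$ are
conditionally centered Gaussians with variance at most $C_M\|e_t\|^2/d^2$, and
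these bounds sum to $O(1/d)$. The linear terms thus form a martingale with
variance $O(1/d)$, and the other terms have total expected absolute value
$O(1/d)$. By Step 1 the probability of stopping is at most $C/M^4$. Let
$d\to\infty$ and then $M\to\infty$.
\end{proof}

\subsection{Translation Identity}

\begin{lemma}[Unknown minimizer]\label{lem:trans}
For every polynomial $f$, $\ X^\top f(H)H(\eta+\zeta)\approx-\nu(f)\,a$.
\end{lemma}

\begin{proof}
Let $w=t_1^{-1/2}\sum_{0\le t<t_1}\xi_t$ and
$\hat x=t_1^{-1}\sum_{0\le t<t_1}(x_t-H^{-1}g_t)$. Then
$x^*=\hat x+t_1^{-1/2}H^{-1}w$. Completing the square in \eqref{eq:density} shows
that $w$ is standard normal given $O$, the seed and the gradients. With
$\hat X=d^{-1/2}[x_t-\hat x]_{t\in W}$ we have
\[
X=\hat X-(dt_1)^{-1/2}H^{-1}w\one^\top,\qquad
\eta+\zeta=(t_1/(dt_0))^{1/2}w,
\]
and so
\[
X^\top f(H)H(\eta+\zeta)
=\Bigl(\frac{t_1}{dt_0}\Bigr)^{1/2}\hat X^\top f(H)Hw-\frac{w^\top f(H)w}{d}\,a .
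\]
The first term has conditional second moment at most $C\fro{\hat X}^2/d$. On $\cE$
we have $\fro{\hat X}\le\sqrt B+\|w\|/(\mu\sqrt d)$, which is bounded in
probability. Finally $w^\top f(H)w/d\to\nu(f)$ in probability.
\end{proof}

\subsection{Rotation Identity}

The next lemma differentiates the likelihood while the trajectory is held fixed.
It therefore needs no smoothness of the method.

\begin{lemma}[Unknown eigenvectors]\label{lem:rot}
For all polynomials $f,h$ we have $\Phi\approx0$, where
\begin{align*}
\Phi={}&\nu_d(f)X^\top h(H)Z-\nu_d(h)X^\top f(H)Z\\
&-X^\top\bigl(\nu_d(h)H-\nu_d(\lambda h)I\bigr)f(H)XY^\top
+X^\top f(H)[H,\Sigma]h(H)Z .
\end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1: Integration by parts.} Condition on the seed, the gradients and
$x^*$. Then $X$, $Y$ and $\cE$ are fixed, while $\xi_t=g_t-He_t$ is a smooth
function of $O$. Let $o_i$ be the columns of $O$. For $i\ne j$, let
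$\partial_{ij}$ be the infinitesimal rotation with $\partial_{ij}o_i=o_j$ and
$\partial_{ij}o_j=-o_i$, and set $\partial_{ii}=0$. For any polynomial $p$,
\begin{equation}\label{eq:deriv}
\partial_{ij}p(H)=(p(\lambda_i)-p(\lambda_j))(o_io_j^\top+o_jo_i^\top),\qquad
\partial_{ij}Z=-(\partial_{ij}H)XY^\top .
\end{equation}
The logarithmic derivative of \eqref{eq:density} is
\[
s_{ij}=\sum_{0\le t<t_1}\xi_t^\top(\partial_{ij}H)e_t
=d\,o_i^\top[H,\Sigma+\Sigma_0]o_j .
\]
By invariance of Haar measure, $\partial_{ij}\psi+s_{ij}\psi$ has conditional mean
zero for every smooth $\psi$.

\emph{Step 2: Test functions.} Let
$\psi_{ij}=d^{-1}f(\lambda_i)h(\lambda_j)X^\top o_io_j^\top Z$. By
\eqref{eq:deriv},
\[
\partial_{ij}(X^\top o_io_j^\top Z)
=X^\top(o_jo_j^\top-o_io_i^\top)Z-(\lambda_i-\lambda_j)X^\top o_io_i^\top XY^\top .
\]
Summing over all $i,j$ gives
\[
\sum_{i,j}(\partial_{ij}\psi_{ij}+s_{ij}\psi_{ij})=\Phi+\Phi_0,\qquad
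\Phi_0=X^\top f(H)[H,\Sigma_0]h(H)Z .
\]
Apply Step 1 to the Frobenius inner products $\langle\Phi,\psi_{ij}\rangle$ and
sum. This yields
\begin{equation}\label{eq:ibp}
\E\one_\cE\langle\Phi,\Phi+\Phi_0\rangle
=-\E\one_\cE\sum_{i,j}\langle\partial_{ij}\Phi,\psi_{ij}\rangle .
\end{equation}

\emph{Step 3: Error terms.} On $\cE$ we have
$\sum_{i,j}\fro{\psi_{ij}}^2\le C\fro Z^2/d^2$. Each term of $\Phi$ starts with
$X^\top$, ends with $Z$ or $Y^\top$, and has degree at most two in $Z$. By
\eqref{eq:deriv}, $\partial_{ij}\Phi$ is thus a sum of a bounded number of terms
$P(\partial_{ij}p(H))Q$. Here $P,Q$ do not depend on $i,j$, and
$\fro P\fro Q\le C(1+\fro Z)^2$ on $\cE$. For each such term,
\[
\sum_{i,j}\fro{P(\partial_{ij}p(H))Q}^2
\le C\sum_{i,j}\|Po_i\|^2\|Q^\top o_j\|^2=C\fro P^2\fro Q^2 .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:mart}(i), the right side of \eqref{eq:ibp}
is $O(1/d)$. Hence
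$\E\one_\cE\fro\Phi^2\le C/d+\E\one_\cE\fro{\Phi_0}^2$, which tends to zero by
the same lemma.
\end{proof}

\begin{remark}[Where the horizon enters]
Everything the method has learned about $O$ before the window enters the identity
through $\Phi_0$. This term is negligible when the earlier regret is $o(d^2)$,
however many queries were made.
\end{remark}

\subsection{Extraction of a Linear Scheme}

The limiting scheme will act on a Hilbert space, so we first check that this
does not lower the infimum in \eqref{eq:C}. An operator is \emph{quasinilpotent}
if its complex spectrum is $\{0\}$.

\begin{lemma}[Finite approximation]\label{lem:finite}
Let $K$ be a quasinilpotent Hilbert--Schmidt operator on a separable real Hilbert
space, and let $\|a\|^2=A$. Then $q$ defined by \eqref{eq:profile} satisfies
$\nu(q/\lambda)\ge\cJ_\nu(A)$.
\end{lemma}

\begin{proof}
Compress $K$ to increasing finite-dimensional subspaces that contain $a$ and have
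dense union. The compressions $K_N$ converge to $K$ in $\fro\cdot$. Their
spectral radii $r_N$ tend to $0$, by upper semicontinuity.

The real Schur decomposition gives an orthonormal basis in which $K_N$ is block
lower triangular. Each diagonal block is a real eigenvalue or has the form
$\left(\begin{smallmatrix}\alpha&\beta\\\gamma&\alpha\end{smallmatrix}\right)$
with $\beta\gamma<0$ and $|\beta|\le|\gamma|$. The eigenvalues of such a block are
$\alpha\pm i|\beta\gamma|^{1/2}$, so $|\alpha|,|\beta|\le r_N$. Let $D_N$ be the
part of $K_N$ on and above the diagonal. Then $\op{D_N}\le2r_N$ and
$\fro{D_N}\le\fro K$, so $D_N\to0$ weakly in the Hilbert--Schmidt class.
Consequently $\fro{D_N}^2=\langle D_N,K\rangle\to0$.

The strictly lower triangular matrices $K_N-D_N$ thus converge to $K$ in
$\fro\cdot$. Since $I+\lambda K$ is invertible for all $\lambda$ and
$G_\lambda-I=-\lambda KG_\lambda$, their profiles converge to $q$ uniformly on
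$[\mu,L]$.
\end{proof}

\begin{proposition}[Cost of one window]\label{prop:window}
Suppose that $d^{-2}\sum_{1\le t<t_0}\|e_t\|^2\to0$ in probability. Then for every
$c<\cJ_\nu(A)$,
\[
\mathbb P\Bigl(\sum_{t\in W}e_t^\top He_t\le cd\Bigr)\to0 .
\]
\end{proposition}

\begin{proof}
Suppose that the probability stays bounded away from zero along a subsequence.
Take $B=c/\mu$, and let $\varepsilon_d\to0$ so slowly that the second condition
in $\cE$ has probability tending to one. For polynomials with rational
coefficients, Lemmas~\ref{lem:mart}--\ref{lem:rot} make countably many statements
of convergence in probability. We can therefore select one outcome for each $d$
in the subsequence such that $\tr(X^\top HX)\le c$, $\fro Z$ is bounded, and all
these statements hold as ordinary limits. The rest of the proof is deterministic.

\emph{Step 1: Passing to the limit.} Take limits along a free ultrafilter.
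Bounded sequences of vectors, with inner product $\lim\langle u_d,v_d\rangle$ and
modulo null sequences, form a Hilbert space, the ultraproduct \citep{heinrich}.
Let $\mathcal H$ be the ultraproduct of the spaces $\R^d$, and form that of the
spaces $\R^W$ likewise. A sequence of matrices $Q_d$ with bounded operator norms
defines an operator $Q$. Sums, products and transposes are preserved. We also use
two facts about traces.
\begin{enumerate}[(a)]
\item If $Q_d\succeq0$, then $\tr Q\le\lim\tr Q_d$. This follows by testing on
finitely many orthonormal vectors. In particular, sequences bounded in
$\fro\cdot$ define Hilbert--Schmidt operators with the same bound.
\item If $\fro{Q_d}\le C$, then $\tr Q^k=\lim\tr Q_d^k$ for $k\ge3$. This is clear
for bounded rank. Truncating the singular value decomposition at rank $r$ changes
$Q_d$ by at most $C/\sqrt r$ in operator norm. It therefore changes both traces by
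at most $kC^k/\sqrt r$.
\end{enumerate}
We keep the names $H,X,Y,Z,\eta,a$ for the limits. All relations $\approx$ become
equalities, with $k\ge3$ in Lemma~\ref{lem:mart}(iii). Also $\|a\|^2=A$ and
$\tr(X^\top HX)\le c$.

\emph{Step 2: The response operators.} Let $\cT$ be the closure of the range of
$Y^\top$. It is separable because $Y$ is compact, and it contains $a$ and the
range of $X^\top$. We regard $X$ as an operator from $\cT$ to $\mathcal H$. Since
$Z^\top Z=YY^\top$, the formula $UY^\top=Z$ defines an isometry
$U:\cT\to\mathcal H$. Then $Z_1=UX^\top$, $\zeta=Ua$ and
$U^\top f(H)U=\nu(f)I$.

By Lemma~\ref{lem:mart}(ii), the map $f\otimes(v,s)\mapsto f(H)(Uv+s\eta)$ extends
to an isometry $\mathcal I:L^2(\nu;\cT\oplus\R)\to\mathcal H$. It intertwines
multiplication by $\lambda$ with $H$. The operator $\mathcal I^\top X$ is
Hilbert--Schmidt. It therefore has the form
$v\mapsto(T_\lambda^\top v,\langle u_\lambda,v\rangle)$, with square-integrable
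families of Hilbert--Schmidt operators $T_\lambda$ on $\cT$ and vectors
$u_\lambda\in\cT$. Equivalently,
\[
T(f):=X^\top f(H)U=\int fT_\lambda\,d\nu,\qquad
X^\top f(H)\eta=\int fu_\lambda\,d\nu .
\]
The range of $\mathcal I$ reduces the positive operator $H$. Dropping its
orthogonal complement gives
\begin{equation}\label{eq:bessel}
c\ge\tr(X^\top HX)\ge\int\lambda\bigl(\fro{T_\lambda}^2+\|u_\lambda\|^2\bigr)d\nu .
\end{equation}

\emph{Step 3: The two identities.} Polynomials are dense in $C[\mu,L]$, so
Lemma~\ref{lem:trans} gives
\begin{equation}\label{eq:unbiased}
\lambda u_\lambda=-(I+\lambda T_\lambda)a\qquad\text{for $\nu$-a.e. }\lambda .
\end{equation}
In Lemma~\ref{lem:rot}, substitute $Z=UY^\top$ and $\Sigma=UX^\top+XU^\top$. The
contribution of $XU^\top$ cancels the third term of $\Phi$. Since $Y^\top$ has
dense range, what remains is
\[
\nu(f)T(h)-\nu(h)T(f)+T(\lambda f)T(h)-T(f)T(\lambda h)=0 .
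\]
The products $f(\lambda)h(\lambda')$ span a dense subspace of $C([\mu,L]^2)$.
Hence
\begin{equation}\label{eq:resolvent}
T_\lambda-T_{\lambda'}=(\lambda-\lambda')T_\lambda T_{\lambda'}
\qquad\text{for $\nu\otimes\nu$-a.e. }(\lambda,\lambda').
\end{equation}

\emph{Step 4: Causality.} Lemma~\ref{lem:mart}(iii) and cyclicity give
$\tr T(f)^k=0$ for $k\ge3$. By continuity, this extends to
$T(f)=\int fT_\lambda\,d\nu$ for all $f\in L^2(\nu)$. For almost every
$\lambda'$, the sets
$\{\lambda:\fro{T_\lambda-T_{\lambda'}}<\varepsilon\}$ have positive measure for
all $\varepsilon>0$. Taking $f$ to be their normalized indicators shows that
$\tr T_{\lambda'}^k=0$ for $k\ge3$. By Lidskii's theorem \citep{simon}, these
traces are the power sums of the eigenvalues. So the compact operator
$T_{\lambda'}$ has no nonzero eigenvalue and is quasinilpotent.

\emph{Step 5: The scheme.} Choose $\lambda'$ such that $T=T_{\lambda'}$ is
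quasinilpotent and \eqref{eq:resolvent} holds for almost every $\lambda$. Put
$K=-T(I+\lambda'T)^{-1}$, which is again quasinilpotent and Hilbert--Schmidt.
Then
\[
T_\lambda=T\bigl(I-(\lambda-\lambda')T\bigr)^{-1}=-K(I+\lambda K)^{-1}.
\]
Thus $\lambda T_\lambda=G_\lambda-I$, and \eqref{eq:unbiased} reads
$\lambda u_\lambda=-G_\lambda a$. Now \eqref{eq:bessel} and
Lemma~\ref{lem:finite} give $c\ge\nu(q/\lambda)\ge\cJ_\nu(A)$, a contradiction.
\end{proof}

\section{Minimax Regret}\label{sec:minimax}

\subsection{The Lower Bound}

\begin{theorem}[Lower bound for all methods]\label{thm:lower}
Under \ref{A1}--\ref{A3},
\[
\liminf\frac{2\mathcal R_n(\Lambda)}{d\log n}\ge\cC(\nu).
\]
\end{theorem}

\begin{proof}
Suppose that along a subsequence some methods have worst-case regret at most
$c\frac d2\log n$. Use the prior of Section~\ref{sec:window}. The event
$\mathcal G=\{\|\xi_0\|^2\le2d\}$ has probability tending to one, and
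$\E[\one_{\mathcal G}R_n]\le c\frac d2\log n=o(d^2)$. Hence
$d^{-2}\sum_{1\le t\le n}\|e_t\|^2\to0$ in probability.

Fix $A>0$. Consider the windows from $\lceil(1+A)^k\rceil$ to
$\lceil(1+A)^{k+1}\rceil-1$ that lie in $[1,n]$ and have $k\ge\sqrt{\log n}$.
There are $(1+o(1))\log n/\log(1+A)$ of them, so one satisfies
\[
\E\Bigl[\one_{\mathcal G}\sum_{t\in W}e_t^\top He_t\Bigr]\le(c+o(1))\,d\log(1+A).
\]
By Proposition~\ref{prop:window}, the left side is at least $(\cJ_\nu(A)-o(1))d$.
Thus $c\ge\cJ_\nu(A)/\log(1+A)$ for every $A$.
\end{proof}

In particular, the constant is finite. For SGD started at $0$ with step size
$1/(\mu(t+\kappa))$,
\[
(t+\kappa)^2\E\|e_{t+1}\|^2\le(t+\kappa-1)^2\E\|e_t\|^2+d/\mu^2 ,
\]
so its regret is at most $(L/\mu^2)\frac d2\log n+Cd$. Every $\nu$ on $[\mu,L]$ is
a limit of empirical spectra, and Theorem~\ref{thm:lower} gives
\begin{equation}\label{eq:finite}
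\cC(\nu)\le L/\mu^2 .
\end{equation}

\subsection{Matching Upper Bound via Linear Methods}

\begin{theorem}[Exact minimax regret]\label{thm:main}
Under \ref{A1}--\ref{A4},
\[
\lim\frac{2\mathcal R_n(\Lambda)}{d\log n}=\cC(\nu)
=\lim_{A\to\infty}\frac{\cJ_\nu(A)}{\log A}.
\]
For every $\varepsilon>0$, one batched linear method, chosen independently of $d$
and $n$, eventually has regret at most $(\cC(\nu)+\varepsilon)\frac d2\log n$.
\end{theorem}

\begin{proof}
For large $A$, choose a scheme with $\nu(q/\lambda)\le\cJ_\nu(A)+1$. By
\eqref{eq:finite}, $\nu(q)\le C\log A$. Lemma~\ref{lem:linear} requires a bound
on the maximum of $q$.

\emph{Step 1: The profile is close to a polynomial of low degree.} Choose
$\lambda'\in[\mu,L]$ with $q(\lambda')\le C\log A$, and put
$T=(G_{\lambda'}-I)/\lambda'$. This matrix is strictly lower triangular, and
$\fro T^2\le C\log A$. The block matrix whose squared norm is $q(\lambda)$ has the
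expansion
\[
\bigl(G_\lambda a\ \ \ G_\lambda-I\bigr)
=\sum_{k\ge0}(\lambda-\lambda')^kT^k\bigl(G_{\lambda'}a\ \ \ \lambda T\bigr).
\]
Let $h_j$ be the squared norm of row $j$ of $T$. Iterating
$(Tx)_j^2\le h_j\sum_{i<j}x_i^2$ gives the classical bound
\[
\op{T^k}^2\le\sum_{j_1<\dots<j_k}h_{j_1}\cdots h_{j_k}\le\fro T^{2k}/k! .
\]
For a suitable $C'$ independent of $A$, the terms with $k>C'\log A$ therefore have
total Frobenius norm at most $1$ on $[\mu,L]$. Apply \ref{A4} to each entry of the
truncated sum and add over the entries. This gives
$\max_{\supp\nu}q\le A^{o(1)}$ as $A\to\infty$.

\emph{Step 2: Regret.} Fix a large $A$ and let $Q=1+\max_{\supp\nu}q$. By
continuity and \ref{A4}, eventually $q(\lambda_i)\le Q$ for all $i$.
Lemma~\ref{lem:linear} with $\omega=A/(2Q)$ gives
\[
\limsup\frac{2\mathcal R_n(\Lambda)}{d\log n}\le\frac{\cJ_\nu(A)+1}{\log(A/(2Q))}.
\]
Letting $A\to\infty$ bounds the left side by $\liminf_A\cJ_\nu(A)/\log A$. By
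definition, $\limsup_A\cJ_\nu(A)/\log A\le\cC(\nu)$. Theorem~\ref{thm:lower} now
forces all these quantities to be equal.
\end{proof}

\subsection{Extension to an Unknown Spectrum}

\begin{theorem}[All attainable trace bounds]\label{thm:unknown}
Let $\phi>0$ be continuous on $[\mu,L]$. Under \ref{A2},
\[
\lim\ \inf_{\mathrm{methods}}\ \sup_{H,x^*}\frac{2\E R_n}{\tr\phi(H)\log n}
=\Gamma(\phi):=\sup_\nu\frac{\cC(\nu)}{\nu(\phi)} .
\]
The suprema are over all $(H,x^*)$ satisfying \ref{A1} and all probability
measures on $[\mu,L]$. The limit is unchanged if only batched linear methods are
allowed.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}, applied to each $\nu$. For the upper
bound, fix a large $A$ and let $c=\Gamma(\phi)\log(1+A)+1$, which is finite by
\eqref{eq:finite}.

Consider the convex hull in $C[\mu,L]$ of the functions $q/\lambda-c\phi$, over
all schemes of length $A$. Suppose it misses the open cone of strictly negative
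functions. The Hahn--Banach theorem then gives a probability measure $\nu$ with
$\nu(q/\lambda)\ge c\,\nu(\phi)$ for all schemes. This contradicts
$\cJ_\nu(A)\le\Gamma(\phi)\nu(\phi)\log(1+A)$.

Some finite mixture of schemes therefore has mean profile $q\le c\lambda\phi$ on
all of $[\mu,L]$. In particular $\max q=O(\log A)$. Lemma~\ref{lem:linear} with
$\omega=A/(2\max q)$ bounds the limit superior by $c/\log\omega$, which tends to
$\Gamma(\phi)$ as $A\to\infty$.
\end{proof}

Thus the uniform guarantee $\E R_n\le(\frac12+o(1))\tr\phi(H)\log n$ is attainable
if and only if $\nu(\phi)\ge\cC(\nu)$ for every $\nu$.

\subsection{Exponential Horizons via Trajectory Regression}

To see that \ref{A2} cannot be dropped, we feed a ridge version of the regression
of \citet{nihuo} back into the choice of queries. Write
$g_t=\Theta\varphi_t+\xi_t$, with $\Theta=(H,\,-Hx^*)$ and
$\varphi_t=(x_t^\top,1)^\top$. Let $D=\sqrt{2d}/\mu$, so that $\|x^*\|\le D$. For
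$k\ge3$ set
\[
P_t=k\diag(D^2I,1)+\sum_{s=1}^t\varphi_s\varphi_s^\top,\qquad
\hat\Theta_t=\sum_{s=1}^tg_s\varphi_s^\top P_t^{-1}.
\]
Choose $x_t$ in the ball of radius $D$ such that
$\langle\hat\Theta_{t-1}\varphi_t,x-x_t\rangle\ge0$ for all $x$ in that ball. Such
points are the fixed points of a projected step along the fitted gradient, so they
exist by Brouwer's theorem. Take the lexicographically smallest.

\begin{proposition}[Closed-loop regression]\label{prop:reg}
Under \ref{A1}, for $n\ge2$,
\[
(2-5/k)\,\E R_n\le\tr(H^{-1})(1+\log n)+Ckd^2 .
\]
If $\log n/d\to\infty$, the choice $k=\sqrt{\log n/d}$ gives
$\E R_n\le(\frac12+o(1))\tr(H^{-1})\log n$.
\end{proposition}

\begin{proof}
Let $\Delta_t=\Theta-\hat\Theta_t$ and $r_t=\Delta_{t-1}\varphi_t$. Taking $x=x^*$
in the definition of $x_t$ gives $e_t^\top He_t\le\langle r_t,e_t\rangle$. Hence
$e_t^\top He_t\le r_t^\top H^{-1}r_t$.

Put $\Psi_t=\tr(H^{-1}\Delta_tP_t\Delta_t^\top)$ and
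$l_t=\varphi_t^\top P_t^{-1}\varphi_t\le2/k$. We have
$\Delta_tP_t=\Delta_{t-1}P_{t-1}-\xi_t\varphi_t^\top$ and
$P_{t-1}P_t^{-1}P_{t-1}=P_{t-1}-(1-l_t)\varphi_t\varphi_t^\top$. These give the
usual least-squares identity \citep{laiwei}
\[
\E(\Psi_t-\Psi_{t-1})=-\E\bigl[(1-l_t)r_t^\top H^{-1}r_t\bigr]+\tr(H^{-1})\,\E l_t .
\]
Since $\Psi_0\le Ckd^2$, it follows that
$(2-4/k)\E R_n\le Ckd^2+\tr(H^{-1})\E\sum_tl_t$.

Next, $\sum_tl_t\le\log(\det P_n/\det P_0)$. Apply the linear change of variables
$(x,1)\mapsto(x-x^*,1)$, which has determinant one, and bound $\det P_n$ by the
product of the determinants of its two diagonal blocks. This yields
\[
\sum_tl_t\le\log(1+n/k)+1+\frac{\sum_t\|e_t\|^2}{kD^2}.
\]
The last term multiplied by $\tr(H^{-1})\le d/\mu$ is at most $R_n/k$.
\end{proof}

\section{The Value of the Constant}\label{sec:constant}

\subsection{A Strict Gap for Every Nondegenerate Spectrum}

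\begin{theorem}[Gap to the Cram\'er--Rao constant]\label{thm:gap}
For every $\nu$ on $[\mu,L]$ we have $\cC(\nu)\ge\int\lambda^{-1}d\nu$. Equality
holds if and only if $\nu$ is a point mass.
\end{theorem}

\begin{proof}
\emph{Step 1: One eigenvalue.} Fix a scheme and let $G=G_\lambda$ have singular
values $\sigma_1\le\dots\le\sigma_N$. Write $G=Q+E$, with $Q$ the orthogonal polar
factor, so that $\fro E^2=\sum_i(\sigma_i-1)^2$. Since $\tr G=N$ and $\det G=1$,
\[
\fro{G-I}^2=\sum_i(\sigma_i^2-1)
=\fro E^2+2\sum_i(\sigma_i-1-\log\sigma_i)\ge\fro E^2-2-\log\sigma_1^2 .
\]
Also $\|Ga\|^2\ge A\sigma_1^2$, and $Ax-\log x\ge1+\log A$ for $x>0$. Therefore
\begin{equation}\label{eq:carleman}
\bar q(\lambda):=q(\lambda)-\log A+1\ge\fro E^2,\qquad
\fro{G-I}^2\ge\log\frac A{q(\lambda)}-2 .
\end{equation}
This proves the inequality of the theorem. Equality for a point mass follows from
\eqref{eq:finite} with $\mu=L$.

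\emph{Step 2: Two eigenvalues.} Let $\lambda'=\theta\lambda$ with $0<\theta<1$.
Decompose $G'=G_{\lambda'}=Q'+E'$ in the same way, and put
$\delta^2=\fro E^2+\fro{E'}^2$. We have $G=G'(\theta I+(1-\theta)G)$. With
$P=\theta I+(1-\theta)Q$, this reads
\[
\Delta:=Q-Q'P=-E+E'P+(1-\theta)Q'E+(1-\theta)E'E .
\]
The first three terms on the right have total Frobenius norm at most $3\delta$.
The last has trace norm at most $\delta^2/2$, and $\op\Delta\le2$. Taking the inner
product with $\Delta$ gives $\fro\Delta^2\le3\delta\fro\Delta+\delta^2$, so
$\fro\Delta\le4\delta$. Consequently
\[
\theta(1-\theta)\fro{2I-Q-Q^\top}=\fro{I-P^\top P}\le2\fro\Delta\le8\delta .
\]
Since $G-I$ is strictly triangular,
$\sqrt2\fro{G-I}=\fro{2I-G-G^\top}\le9\delta/(\theta(1-\theta))$.

\emph{Step 3: Integration.} Let $A$ be large. If $q(\lambda)\le2\log A$, then
\eqref{eq:carleman} gives $\fro{G-I}^2\ge\frac12\log A$, and hence
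\[
\bar q(\lambda)+\bar q(\lambda')\ge\tfrac1{81}\theta^2(1-\theta)^2\log A .
\]
If $q(\lambda)>2\log A$, this inequality is immediate. Integrate it against
$\nu\otimes\nu$, with $\theta$ the ratio of the smaller argument to the larger, and
use $\bar q\ge0$ and $\lambda\le L$. We obtain
\[
\cC(\nu)\ge\int\lambda^{-1}d\nu+\frac1{162L}\iint\theta^2(1-\theta)^2\,d\nu\,d\nu .
\qedhere
\]
\end{proof}

\subsection{The Semicircle Law}

Let $\mu<L$. Let $\nu_{\mathrm{sc}}$ have density proportional to
$\sqrt{(\lambda-\mu)(L-\lambda)}$, and set
$\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Its Stieltjes transform is
\begin{equation}\label{eq:stieltjes}
\int\frac{\nu_{\mathrm{sc}}(d\lambda)}{\lambda-z}
=\frac4{(\sqrt{L-z}+\sqrt{\mu-z})^2},\qquad z<\mu .
\end{equation}
For $\beta\in[0,1)$, start from $z_1=0$ and run
\begin{equation}\label{eq:sf}
x_t=(1-\beta)z_t+\beta\bar z_t,\qquad
z_{t+1}=z_t-\frac\gamma tg_t,\qquad
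\gamma=\frac1{(1-\beta)\sqrt{\mu L}},
\end{equation}
where $\bar z_t=t^{-1}\sum_{i\le t}z_i$. This is the schedule-free recursion of
\citet{defazio}, used here with step size $\gamma/t$.

\begin{lemma}[Regret of the schedule-free recursion]\label{lem:sf}
Put $s=(1+\beta)/(2(1-\beta))$ and $\lambda_\beta=\sqrt{\mu L}/(4s)$. If
$\lambda_\beta<\mu$ and \ref{A1} holds, then
\[
\E R_n=\tfrac12\tr j_\beta(H)\log n+O(d),\qquad
j_\beta(\lambda)=\frac1{2\sqrt{\mu L}}+\frac s{2(\lambda-\lambda_\beta)} .
\]
\end{lemma}

\begin{proof}
Take components along an eigenvector, measured from $x^*$. Let
$w_t=\sqrt t\,(\bar z_t,\ z_t-\bar z_t/2)^\top$, so that
$\sqrt t\,e_t=(1-\beta)(s,1)w_t$. With $a_1=\lambda/\sqrt{\mu L}$ and
$a_0=sa_1-1/4>0$, the recursion becomes
\[
w_{t+1}=M_tw_t-t^{-1/2}\bigl((0,\gamma)^\top+O(t^{-1})\bigr)\xi_t,\qquad
M_t=I+\frac1t\begin{pmatrix}0&1\\-a_0&-a_1\end{pmatrix}+O(t^{-2}).
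\]
The displayed matrix has eigenvalues with negative real parts, uniformly in
$\lambda\in[\mu,L]$. Hence $\op{M_t\cdots M_i}\le C(i/t)^c$ for some
$c\in(0,1/2)$. Its Lyapunov equation with noise matrix $\diag(0,\gamma^2)$ is
solved by $\Omega=\frac{\gamma^2}{2a_1}\diag(1/a_0,1)$. Thus
$D_t=\E w_tw_t^\top-\Omega$ satisfies $D_{t+1}=M_tD_tM_t^\top+O(t^{-2})$, and
$\op{D_t}\le C(1+\|w_1\|^2)t^{-2c}$. Finally,
$\lambda(1-\beta)^2(s,1)\Omega(s,1)^\top=j_\beta(\lambda)$. Sum over $t$ and over
an eigenbasis.
\end{proof}

\begin{theorem}[Exact constant for the semicircle law]\label{thm:sc}
We have
\[
\cC(\nu_{\mathrm{sc}})=\frac1{\sqrt{\mu L}}
=\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}\int\lambda^{-1}d\nu_{\mathrm{sc}} .
\]
Under \ref{A1}--\ref{A3} with $\nu=\nu_{\mathrm{sc}}$, the recursion \eqref{eq:sf}
with $\beta=\rho^2$ is asymptotically minimax among all methods.
\end{theorem}

\begin{proof}
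\emph{Step 1: Upper bound.} For $\beta=\rho^2$ we have
$s=(L+\mu)/(4\sqrt{\mu L})$ and $\lambda_\beta=\mu L/(L+\mu)<\mu$. At this point
\eqref{eq:stieltjes} equals $4/(L+\mu)$, so
$\nu_{\mathrm{sc}}(j_\beta)=1/\sqrt{\mu L}$. Lemma~\ref{lem:sf} and
Theorem~\ref{thm:lower} give $\cC(\nu_{\mathrm{sc}})\le1/\sqrt{\mu L}$.

\emph{Step 2: Orthogonal expansion.} Multiplying all eigenvalues by a constant
divides $\cC$ by that constant. We may thus take $\mu=(1-\rho)^2$ and
$L=(1+\rho)^2$, so that $\sqrt{\mu L}=1-\rho^2$. Write
$\lambda=1+\rho^2-2\rho\ell$. The Chebyshev polynomials $U_k(\ell)$ of the second
kind are orthonormal for $\nu_{\mathrm{sc}}$, and $\lambda^{-1}=\sum_k\rho^kU_k$.
The product formula $U_jU_k=\sum_{i=0}^{\min(j,k)}U_{j+k-2i}$ gives
\[
\nu_{\mathrm{sc}}(U_jU_k/\lambda)=\sum_{i=0}^{\min(j,k)}\rho^{j-i}\rho^{k-i}.
\]
Hence $p_k=U_k-\rho U_{k-1}$, with $U_{-1}=0$, are orthonormal for the probability
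measure $\lambda^{-1}\nu_{\mathrm{sc}}$.

Given a scheme, formal inversion of power series provides a strictly lower
triangular matrix $v$ with $K=v(I-v)^{-1}(I-\rho^2v)^{-1}$. Then
\[
G_\lambda=(I-v)(I-\rho^2v)(I-2\ell\rho v+\rho^2v^2)^{-1}
=\sum_{k\ge0}p_k(\ell)\rho^kv^k(I-v).
\]
Let $\Pi=\sum_k\rho^{2k}(v^k)^\top v^k$, so that $\Pi=I+\rho^2v^\top\Pi v$. By
orthonormality,
\[
M:=\int G_\lambda^\top G_\lambda\,\lambda^{-1}d\nu_{\mathrm{sc}}=(I-v)^\top\Pi(I-v),
\qquad
\nu_{\mathrm{sc}}(q/\lambda)=\tr(M-I)+a^\top Ma .
\]

\emph{Step 3: A determinant identity.} The equation for $\Pi$ gives
\[
\rho^2M+(1-\rho^2)I=(I-\rho^2v)^\top\Pi(I-\rho^2v).
\]
This matrix and $M$ both have determinant $\det\Pi$. So the eigenvalues
$m_1\le\dots\le m_N$ of $M$ satisfy
\[
\sum_i\psi(m_i)=0,\qquad\psi(m)=\log\bigl(\rho^2+(1-\rho^2)/m\bigr).
\]
Put $b=1/(1-\rho^2)$. The function $\psi$ is convex, with $\psi(1)=0$ and
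$\psi'(1)=-1/b$. Therefore
\[
\sum_{i\ge2}(m_i-1)\ge-b\sum_{i\ge2}\psi(m_i)=b\,\psi(m_1)\ge-b\log(bm_1).
\]
It follows that
$\nu_{\mathrm{sc}}(q/\lambda)\ge Am_1-1-b\log(bm_1)\ge b\log(A/b^2)$. Letting
$A\to\infty$ gives $\cC(\nu_{\mathrm{sc}})\ge b=1/\sqrt{\mu L}$. The second
expression in the theorem is \eqref{eq:stieltjes} at $z=0$.
\end{proof}

\begin{corollary}[Worst-case price of not knowing the Hessian]
Under \ref{A1} and \ref{A2}, the minimax ratio of the regret to
$\frac12\tr(H^{-1})\log n$ converges to a limit $\Gamma$ with
\[
\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}\le\Gamma\le\frac{3\kappa+1}{4\sqrt\kappa}.
\]
\end{corollary}

\begin{proof}
Convergence is Theorem~\ref{thm:unknown} with $\phi=1/\lambda$, and the lower bound
is Theorem~\ref{thm:sc}. For the upper bound take $\beta=\rho$ in
Lemma~\ref{lem:sf}, so that $s=\sqrt\kappa/2$ and $\lambda_\beta=\mu/2$. The
function $\lambda j_\beta(\lambda)$ is convex. Its values at $\mu$ and $L$ are
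$(\kappa+1)/(2\sqrt\kappa)$ and
$\frac34\sqrt\kappa+\sqrt\kappa/(4(2\kappa-1))$. Both are at most the stated bound.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Information in a trajectory.}
Our starting point is the likelihood calculation of \citet{nihuo}.
\citet{belomestny} adapt it to scalar problems and combine it with lower bounds
for Gaussian approximation. \citet{weizhu} give a bias-reduced Hessian-free
covariance estimator. These papers fix the SGD recursion and study estimation from
its output, whereas we optimize over the recursion. The decay of information as
queries approach the minimizer was studied earlier by \citet{raginsky}.

\paragraph{Efficient stochastic approximation and regret.}
The cumulative criterion and its optimal constant in fixed dimension come from
\citet{lairobbins} and \citet{wei}. Proposition~\ref{prop:reg} is a variant of
iterated least squares \citep{lairobbins82}, included to locate the transition.
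\citet{hazan} prove a logarithmic worst-case lower bound on the regret of strongly
convex stochastic optimization. \citet{jiang} study instance-optimal error of the
final output, a criterion that does not charge for the queries.

\paragraph{Optimality of Krylov and message-passing methods.}
For exact matrix--vector products, lower bounds that match Krylov methods go back
to \citet{nemirovsky}. Randomized algorithms are treated by \citet{simchowitz},
\citet{braverman}, \citet{derezinski} and \citet{shamir}. The closest precedents
for our reduction are the simulation of adaptive algorithms by block Krylov methods
in \citet{chewi}, and the optimality of approximate message passing in
\citet{celentano} and \citet{dudeja}. Those results require far fewer queries than
dimensions. Proposition~\ref{prop:window} restricts only the accumulated squared
error, which is what permits $e^{o(d)}$ queries. Tuning a linear method to a
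spectral density is the subject of \citet{pedregosa} in the noiseless case.

\paragraph{Tools.}
Lemma~\ref{lem:rot} is a Dyson--Schwinger argument \citep{guionnet} applied to a
posterior distribution. Lemma~\ref{lem:trans} is a pathwise form of the identity
behind the van Trees inequality. Step 1 of Theorem~\ref{thm:gap} is Carleman's
resolvent inequality with a remainder; see \citet{gil} for bounds of this kind on
triangular operators. The substitution in Theorem~\ref{thm:sc} is the Joukowski
map, familiar from Chebyshev acceleration and from gain-margin problems in control
\citep{khargonekar}.

\section{Discussion}\label{sec:discussion}

\subsection{When Estimating the Hessian Helps}

Theorem~\ref{thm:lower} covers quasi-Newton updates, diagonal and full-matrix
adaptive step sizes, and trajectory regression, as long as they use only the
observations \eqref{eq:model}. For $\log n=o(d)$, none of them improves the leading
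minimax constant of linear methods. For $\log n/d\to\infty$, trajectory regression
improves it for every nondegenerate spectrum, by Proposition~\ref{prop:reg} and
Theorem~\ref{thm:gap}.

\subsection{Scope}

The lower bound holds for any class of objectives that contains our quadratics.
Lemma~\ref{lem:linear} uses only that the noise is a martingale difference sequence
with conditional covariance at most $I$. The minimax constant is therefore the same
over that larger noise class.

Three features of the model matter. The eigenvectors have no known structure, the
noise law carries no information about $H$, and each sample is evaluated at one
point. Two evaluations with the same noise would reveal an exact Hessian--vector
product.

\section{Conclusion}\label{sec:conclusion}

We have identified the exact minimax regret of Hessian-free stochastic
approximation on high-dimensional quadratics, for every regular spectrum and every
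subexponential horizon. The optimization over all algorithms reduces to the
dimension-free problem \eqref{eq:C}, whose near-minimizers are linear methods.
Three questions are left open.
\begin{enumerate}[(1)]
\item \textbf{Further closed forms.} We evaluate $\cC(\nu)$ exactly only for point
masses and semicircle laws. The Marchenko--Pastur law is a natural next case.
\item \textbf{The critical regime.} We do not determine the constant when
$\log n/d$ has a finite positive limit.
\item \textbf{Finite dimensions and general objectives.}
Proposition~\ref{prop:window} is proved by compactness and gives no rate in $d$.
Our upper bounds are proved for quadratics only.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem[Belomestny et~al.(2026)]{belomestny} Belomestny, D., Naumov, A. and Samsonov, S. (2026). Lower bounds on inference complexity for Polyak--Ruppert averaged stochastic gradient descent. arXiv:2611.01155.
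\bibitem[Braverman et~al.(2020)]{braverman} Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. (2020). The gradient complexity of linear regression. \emph{COLT}.
\bibitem[Celentano et~al.(2020)]{celentano} Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. \emph{COLT}.
\bibitem[Chewi et~al.(2024)]{chewi} Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2024). Query lower bounds for log-concave sampling. \emph{J. ACM} 71.
\bibitem[Defazio et~al.(2024)]{defazio} Defazio, A., Yang, X., Mehta, H., Mishchenko, K., Khaled, A. and Cutkosky, A. (2024). The road less scheduled. \emph{NeurIPS}.
\bibitem[Derezi\'nski et~al.(2026)]{derezinski} Derezi\'nski, M., Epperly, E.~N. and Meyer, R.~A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
\bibitem[Dudeja et~al.(2024)]{dudeja} Dudeja, R., Liu, S. and Ma, J. (2024). Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv preprint.
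\bibitem[Gil'(2003)]{gil} Gil', M.~I. (2003). \emph{Operator Functions and Localization of Spectra}. Springer.
\bibitem[Guionnet(2019)]{guionnet} Guionnet, A. (2019). \emph{Asymptotics of Random Matrices and Related Models: The Uses of Dyson--Schwinger Equations}. AMS.
\bibitem[Hazan and Kale(2014)]{hazan} Hazan, E. and Kale, S. (2014). Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. \emph{J. Mach. Learn. Res.} 15, 2489--2512.
\bibitem[Heinrich(1980)]{heinrich} Heinrich, S. (1980). Ultraproducts in Banach space theory. \emph{J. Reine Angew. Math.} 313, 72--104.
\bibitem[Jiang and Pananjady(2026)]{jiang} Jiang, L. and Pananjady, A. (2026). Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657.
\bibitem[Khargonekar and Tannenbaum(1985)]{khargonekar} Khargonekar, P. and Tannenbaum, A. (1985). Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. \emph{IEEE Trans. Automat. Control} 30, 1005--1013.
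\bibitem[Lai and Robbins(1979)]{lairobbins} Lai, T.~L. and Robbins, H. (1979). Adaptive design and stochastic approximation. \emph{Ann. Statist.} 7, 1196--1221.
\bibitem[Lai and Robbins(1982)]{lairobbins82} Lai, T.~L. and Robbins, H. (1982). Iterated least squares in multiperiod control. \emph{Adv. Appl. Math.} 3, 50--73.
\bibitem[Lai and Wei(1982)]{laiwei} Lai, T.~L. and Wei, C.~Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10, 154--166.
\bibitem[Nemirovsky and Yudin(1983)]{nemirovsky} Nemirovsky, A.~S. and Yudin, D.~B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\bibitem[Ni and Huo(2026)]{nihuo} Ni, Y. and Huo, X. (2026). Online covariance estimation in averaged SGD: improved batch-means rates and minimax optimality via trajectory regression. arXiv:2604.10814.
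\bibitem[Pedregosa and Scieur(2020)]{pedregosa} Pedregosa, F. and Scieur, D. (2020). Acceleration through spectral density estimation. \emph{ICML}.
\bibitem[Polyak and Juditsky(1992)]{polyak} Polyak, B.~T. and Juditsky, A.~B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30, 838--855.
\bibitem[Raginsky and Rakhlin(2011)]{raginsky} Raginsky, M. and Rakhlin, A. (2011). Information-based complexity, feedback and dynamics in convex programming. \emph{IEEE Trans. Inform. Theory} 57, 7036--7056.
\bibitem[Ruppert(1988)]{ruppert} Ruppert, D. (1988). Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University.
\bibitem[Shamir(2026)]{shamir} Shamir, O. (2026). A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.
\bibitem[Simchowitz(2018)]{simchowitz} Simchowitz, M. (2018). On the randomized complexity of minimizing a convex quadratic function. arXiv:1807.09386.
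\bibitem[Simon(2005)]{simon} Simon, B. (2005). \emph{Trace Ideals and Their Applications}, 2nd ed. AMS.
\bibitem[Wei(1987)]{wei} Wei, C.~Z. (1987). Multivariate adaptive stochastic approximation. \emph{Ann. Statist.} 15, 1115--1130.
\bibitem[Wei et~al.(2026)]{weizhu} Wei, Z., Zhu, W., Lyu, J. and Wu, W.~B. (2026). Refining covariance matrix estimation in stochastic gradient descent through bias reduction. arXiv:2604.21203.
\end{thebibliography}

\end{document}
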